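# Local Averaging Helps More: Sharp Convergence Bounds for Hierarchical Federated Learning on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical federated learning, clients average their models often at nearby hubs and rarely at a distant server. Wang, Wang, Chen and Ji bounded the error of this method (HF-SGD) on smooth non-convex objectives. We ask what infrequent averaging really costs. For their algorithm, assumptions and range of learning rates, we determine the worst-case error up to an absolute constant, on hierarchies of any depth. Drift adds in squares along each path from the server to a client, but only linearly across clients. With two levels, this reduces the known drift term by a factor as large as the number of groups. We then show that, with a final decay of the learning rate, each aggregator pays only for the negative curvature of the objectives directly below it. The resulting numbers of aggregations match a lower bound that holds for all learning-rate schedules bounded by the inverse smoothness constant.

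## 1 Introduction

Federated learning trains one model on data held by many clients. Reaching the server is expensive, so clients are often attached to hubs that average their models between global rounds.

Wang et al. [1] analyzed this scheme for $N$ groups, where group $i$ has $n_i$ clients, local period $I_i$ and local divergence $\epsilon_i$. Let $G$ be the global period, $\epsilon$ the global divergence, $L$ the smoothness constant and $\sigma^2$ the noise variance. For learning rates $\gamma<1/(2\sqrt3GL)$, their main theorem adds to the usual SGD bound a drift term of order $\gamma^2L^2\mathcal Q^2$, where

$$
\mathcal Q^2=G^2\epsilon^2+\frac1N\sum_{i=1}^N\Big(I_i^2\epsilon_i^2+\frac{G\sigma^2}{n_i}+I_i\sigma^2\Big).\tag{1}
$$

Here and in (4), terms containing $G$ are omitted if $N=1$, and terms containing $I_i$ are omitted if $n_i=1$.

Two questions follow. Is (1) the right measure of drift? And must the global period be limited by the curvature of individual clients, when the server only sees group averages? The answer to both is no. Our contributions are the following.

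- Under the assumptions of [1], we replace $\mathcal Q^2$ by a quantity $\mathcal D^2\le4\mathcal Q^2$, which can be smaller by a factor of order $N$. The bound holds on every tree, with constants independent of its depth (Theorem 1).
- We prove a matching lower bound for every choice of group sizes, periods, divergences and noise level (Theorem 2).
- We give a bound with a separate weak-convexity constant at each aggregator (Theorem 3). It permits $\gamma\gg1/(GL)$ even when clients are as non-convex as smoothness allows. In an explicit regime, its aggregation counts are optimal for HF-SGD at all levels simultaneously (Theorem 4).

## 2 Related Work

The closest result is Theorem 1 of [1]. Its published version [2] weights groups by size and keeps the mean-square form (1). It also gives a multi-level bound that averages two-level bounds. Castiglia et al. [5] treat IID data. For full gradients, S. Wang et al. [3] and Liu et al. [4] compare clients with a gradient descent run and use weighted means of divergences. We borrow this comparison. Fang et al. [6] remove the divergence terms by adding control variates, which gives a different algorithm, and they still require $\gamma=O(1/(GL))$.

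For single-level local SGD on convex problems, Woodworth et al. [7] and Glasgow et al. [8] obtain lower bounds from a discontinuous Hessian. Theorem 2 uses a multidimensional form of that idea. Patel et al. [9] obtain a smoothness-free heterogeneity term in the convex case. Luo et al. [10] use weak convexity of every client to improve the optimization term of single-level local SGD, and theirs is the closest published result to Theorem 3. Yuan and Li [11] analyze FedProx on Lipschitz weakly convex losses.

Our proofs adapt a martingale inequality of Burkholder and Gundy, with a weighting argument as in Garsia [12]. They also use inexact oracles [13], the Moreau envelope as a potential [14], and Brezis's smoothing estimate for gradient flows [15]. Doubling a curvature scale between stages follows Allen-Zhu [16], who does so with explicit regularizers. We prove the versions we need.

Unlike these works, we identify the worst-case drift of each individual hierarchy, and we separate the curvature seen at its different levels. Section 3 defines the method, Section 4 states the convergence results, and Section 5 applies them to communication cost. The theorems are proved in the appendix.

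## 3 Hierarchical Federated SGD (HF-SGD) on a Tree

The clients are the leaves of a tree of depth $M$ whose root $r$ is the server. Client $j$ has objective $F_j$ and weight $p_j>0$, with $\sum_jp_j=1$. Let $\mathcal V_v$ be the set of clients below node $v$, and let $p_v$ be their total weight. For any family $(x_j)$ indexed by clients, write

$$x_v=\sum_{j\in\mathcal V_v}\frac{p_j}{p_v}x_j .$$

The same average of the $F_j$ is denoted $f_v$. The goal is to minimize $f=f_r$.

For $c\ne r$, let $c^+$ be its parent and let $q_c=p_c/p_{c^+}$. The set $\mathrm{path}(j)$ consists of $j$ and its ancestors other than $r$. Each internal node has a period $P_v$, and $P_c$ divides $P_{c^+}$. We put $P_j=1$ for clients and $G=P_r$.

All clients start at $w^0$. In iteration $t$, client $j$ computes a stochastic gradient $g_j^t$ and sets

$$w_j^{t+1}=w_j^t-\gamma g_j^t .$$

Every node $v$ with $P_v\mid t+1$ then replaces the models in $\mathcal V_v$ by $w_v^{t+1}$. We write $\bar w^t=w_r^t$. A node with one child has no effect and is deleted. The algorithm of [1] has two levels, with $p_j=1/(Nn_i)$ for clients in group $i$.

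## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 1.**

a) *Lipschitz gradient.* Every $\nabla F_j$ is $L$-Lipschitz, and $f(w^0)-\inf f\le\Delta$.

b) *Bounded variance.* Given the past, the errors $\xi_j^t=g_j^t-\nabla F_j(w_j^t)$ are independent and centered, with second moment at most $\sigma^2$.

c) *Bounded divergence.* For every internal node $v$ and every $w$,
$$\sum_{c:\,c^+=v}q_c\|\nabla f_c(w)-\nabla f_v(w)\|^2\le\epsilon_v^2 .$$

For two levels, these are the assumptions used in [1]. The variance of $\xi_v^t$ is at most
$$\sigma_v^2:=\sigma^2\sum_{j\in\mathcal V_v}(p_j/p_v)^2.$$

### 4.2 HF-SGD with a Constant Learning Rate

Define $\mathcal D=\mathcal D_\epsilon+\mathcal D_\sigma$, where

$$
\begin{aligned}
\mathcal D_\epsilon&=\sum_jp_j\Big(\sum_{c\in\mathrm{path}(j)}(P_{c^+}-1)^2\epsilon_{c^+}^2\Big)^{1/2},\\
\mathcal D_\sigma&=\sum_jp_j\Big(\sum_{c\in\mathrm{path}(j)}(P_{c^+}-P_c)\sigma_c^2\Big)^{1/2}.
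\end{aligned}\tag{2}
$$

**Theorem 1.** *Under Assumption 1, for every tree, every $0<\gamma\le1/L$ and every $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar w^t)\|^2\le\frac{2\Delta}{\gamma T}+\gamma L\sigma_r^2+8\exp(2\gamma LG)\,\gamma^2L^2\mathcal D^2 .\tag{3}
$$

The first two terms are those of fully synchronized SGD. In the third, the square root is taken before averaging over clients, so the contribution of a strongly drifting branch scales with the square of its weight. This term vanishes when all periods equal one.

**Corollary 1 (Two levels).** *In the setting of [1], for $\gamma\le1/(2\sqrt3GL)$, the last term of (3) is at most*

$$
15\gamma^2L^2\Big[G\epsilon+\frac1N\sum_{i=1}^N\Big(I_i\epsilon_i+\sigma\sqrt{G/n_i}+\sigma\sqrt{I_i}\Big)\Big]^2 .\tag{4}
$$

This follows from $\sqrt{a+b}\le\sqrt a+\sqrt b$. By Cauchy–Schwarz, the squared bracket is at most $4\mathcal Q^2$. It can be much smaller. Take $\sigma=\epsilon=0$, $n_i\ge2$, $I_i=I$, $\epsilon_1=N$, and $\epsilon_i=1$ for $i>1$. Then $\mathcal Q^2\ge NI^2$, while the squared bracket is at most $4I^2$.

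The next theorem shows that only constants remain to be improved in this range of learning rates. Its condition on weights holds whenever siblings have equal weight, as in [1].

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Fix any tree with all $q_c\le1/2$, any periods, and any $L,\Delta,\sigma,(\epsilon_v)$. If $\gamma\le1/(GL)$ and $T\ge8/(\gamma L)$, then some instance satisfying Assumption 1 has*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar w^t)\|^2\ge c_0\Big(\frac{\Delta}{\gamma T}+\gamma L\sigma_r^2+\gamma^2L^2\mathcal D^2\Big).
$$

**Remark.** Tuning $\gamma\le1/(GL)$ in (3) gives the rate

$$O\Big(\frac{L\Delta G}{T}+\sqrt{\frac{L\Delta\sigma_r^2}{T}}+\Big(\frac{L\Delta\mathcal D}{T}\Big)^{2/3}\Big).$$

When all groups are alike and $G\ge2I\ge4$, the quantities $\mathcal D$ and $\mathcal Q$ have the same order. Theorem 2 then shows that the bound of [1] is tight, so we turn to additional structure.

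### 4.3 HF-SGD with Level-Dependent Curvature

A function $\phi$ is *$\rho$-weakly convex* if $\phi+\frac\rho2\|\cdot\|^2$ is convex. Averaging preserves this property and can cancel negative curvature. The constants can therefore shrink toward the root.

**Assumption 2.** The function $f$ is $\rho$-weakly convex. For each internal node $v$, the objectives of its children are $\rho_v$-weakly convex. The constants satisfy $0<\rho\le\rho_v\le L$ and do not decrease from a node to its descendants.

Assumption 1 implies Assumption 2 with all constants equal to $L$. Call $\gamma$ *admissible* if $\gamma L\le1/24$ and $\gamma\rho_vP_v\le1/24$ for all internal $v$. We keep the updates of Section 3 and use the following schedule.

1. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$. Run $\tau$ iterations at rate $\gamma$, then average globally.
2. Put $K=\lceil\log_2(L/\rho)\rceil$ and $H=G\lfloor K/(12\gamma\rho G)\rfloor$. For $k=1,\dots,K$, reset the iteration counter and run $H$ iterations at rate $\gamma_k=\gamma/(K2^k)$.
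3. Return the final global model $\hat w$.

Step 2 takes at most $K^2/(12\gamma\rho)$ iterations. Define

$$
s_v^2=\sum_{c:\,c^+=v}q_c(1-q_c)\sigma_c^2,\qquad
\Gamma_v=\gamma\min\{1,\gamma LP_v\}\,(s_v^2+P_v\epsilon_v^2),
$$

$$\Phi=\gamma\rho\sigma_r^2+\sum_{v\text{ internal}}p_v\rho_v\Gamma_v .$$

**Theorem 3.** *Under Assumptions 1 and 2, for every admissible $\gamma$ and every $T\ge1$,*

$$\mathbb E\|\nabla f(\hat w)\|^2\le C\Big(\frac\Delta{\gamma T}+16^M\Phi\Big),$$

*where $C$ is an absolute constant.*

**Remark.** If $M=2$ and all curvature constants equal $L$, Step 2 is empty and we recover Theorem 1 of [1] up to constants. In general, the factor $\gamma^2L^2P_v$ of that theorem becomes $\gamma\rho_v\min\{1,\gamma LP_v\}$. The condition $\gamma LG=O(1)$ becomes $\gamma\rho_rG=O(1)$, which involves the group objectives only.

## 5 Consequences for Communication Cost

**Allocating local periods.** Consider two levels with $\sigma=0$, and ignore rounding. Suppose we minimize the local traffic $\sum_i1/I_i$ for a given value of the drift bound. Formula (1) prescribes $I_i\propto\epsilon_i^{-2/3}$. The sharp formula (4), by Cauchy–Schwarz, prescribes $I_i\propto\epsilon_i^{-1/2}$.

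**Counting aggregations at each level.** Let all clients have depth $M$. Suppose nodes at depth $\ell\in\{0,\dots,M-1\}$ share the parameters $\rho_\ell,\epsilon_\ell,P_\ell$. An aggregation at one level also counts at all deeper levels.

**Corollary 2.** *Let $\eta^2\le\rho_0\Delta/\log_2^2(2L/\rho_0)$. The parameters can be chosen so that $\mathbb E\|\nabla f(\hat w)\|^2\le\eta^2$ and, for every $\ell$, level $\ell$ aggregates*

$$O\Big(\frac{\Delta}{\eta^2}\Lambda_\ell\Big)\text{ times},\qquad\Lambda_\ell=\max_{k\le\ell}\rho_k\Big(1+\frac{\epsilon_k^2}{\eta^2}\Big).$$

*The number of iterations is $O(\Lambda\Delta/\eta^2)$, where $\Lambda=L+\rho_{M-1}\sigma^2/\eta^2+\Lambda_{M-1}$. Constants depend only on $M$.*

*Proof.* Take $\rho=\rho_0$ and $\gamma=\alpha/\Lambda$ with $\alpha\le1/24$. Let $P_\ell$ be the largest power of two not exceeding $\Lambda/\Lambda_\ell$. The periods are nested and $\gamma$ is admissible. Since $s_v,\sigma_r\le\sigma$, we have $\Phi\le(2M+1)\alpha\eta^2$. Choose $\alpha=\alpha(M)$ small and $T=\lceil2C\Delta/(\gamma\eta^2)\rceil$. By the condition on $\eta$, Step 2 takes $O(\Delta/(\gamma\eta^2))$ iterations. Divide the total by $P_\ell$ and add the one aggregation ending Step 1. ∎

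**Theorem 4.** *Suppose each node at depth $k$ has an even number of children of equal weight. Let $\epsilon_k\ge104\eta$ and $\eta^2\le\rho_k\Delta/4000$. There is a noiseless instance on $\mathbb R^2$, satisfying Assumptions 1 and 2, with the following property.*

*Run HF-SGD with any learning rates $\gamma_t\in[0,1/L]$ shared by the clients, and let whole levels aggregate at arbitrary times. If level $k$ aggregates fewer than*

$$\frac{\Delta}{800\eta^2}\min\Big\{L,\frac{\rho_k\epsilon_k^2}{(104\eta)^2}\Big\}$$

*times, then $\|\nabla f\|\ge2\eta$ on the convex hull of all iterates.*

Suppose these hypotheses hold and $\epsilon_k\le104\eta\sqrt{L/\rho_k}$ for every $k\le\ell$. Then the counts of Corollary 2 are optimal in order at levels $0,\dots,\ell$ simultaneously.

**Remark.** Take two levels with fully non-convex clients, so that $\rho_1=L$. Corollary 2 uses $O(\rho_0\Delta(1+\epsilon_0^2/\eta^2)/\eta^2)$ global rounds, whatever the noise and local divergence. The bounds of [1, 2, 6] need at least order $L\Delta/\eta^2$ rounds, because they require $\gamma=O(1/(GL))$. The saving depends on the hubs. If they are switched off, every aggregation is global, and Theorem 4 with $k=1$ forces $\Omega(L\Delta/\eta^2)$ global rounds.

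## 6 Conclusion

We determined the worst-case error of constant-rate HF-SGD hierarchy by hierarchy, and showed that each level need only pay for the negative curvature directly below it. Our lower bounds concern HF-SGD and do not cover methods with control variates or server learning rates. We have not shown that the exponential factor in (3) is necessary for $\gamma>1/(GL)$. The factor $16^M$ in Theorem 3 and the iteration count in Corollary 2 may also be improvable.

# Appendix

## A Proofs for the Constant Learning Rate Case

Consider one global round, with time shifted so that it starts at $0$. For $0\le t<G$ and $c\ne r$, let

$$S_c(t)=\{s:\ t-(t\bmod P_{c^+})\le s<t-(t\bmod P_c)\}.$$

These are the steps whose gradients have, by time $t$, been averaged over $\mathcal V_c$ but not over $\mathcal V_{c^+}$. The size of $S_c(t)$ is $(t\bmod P_{c^+})-(t\bmod P_c)\le P_{c^+}-P_c$. Along each path, these sets partition $\{0,\dots,t-1\}$. For a family $x=(x_j^s)$, put

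$$[x]_j^t=\sum_{c\in\mathrm{path}(j)}\sum_{s\in S_c(t)}x_c^s .$$

Then $w_j^t=\bar w^0-\gamma[g]_j^t$. For fixed $s<t$, the sets $\mathcal V_c$ with $s\in S_c(t)$ partition the clients. Hence

$$\sum_jp_j\|[x]_j^t\|\le\sum_{s<t}\sum_jp_j\|x_j^s\|.\tag{A.1}$$

If $x_r^s=0$ for all $s$, telescoping each $x_c^s$ toward the root gives

$$[x]_j^t=\sum_{c\in\mathrm{path}(j)}m_c,\qquad m_c=\sum_{s=t-(t\bmod P_{c^+})}^{t-1}(x_c^s-x_{c^+}^s).\tag{A.2}$$

### A.1 Proof of Theorem 1

Let $z^0=\bar w^0$ and $z^{s+1}=z^s-\gamma\nabla f(z^s)$. Define

$$a_j^s=\nabla F_j(z^s)-\nabla f(z^s),\qquad b_j^s=\nabla F_j(w_j^s)-\nabla F_j(z^s).$$

Then $w_j^t-z^t=-\gamma([a]_j^t+[\xi]_j^t+[b]_j^t)$.

**Bounding the divergence part.** Apply (A.2) to $a$. Over the children of a node $v$, Assumption 1c and Cauchy–Schwarz give

$$\sum_cq_cm_c=0,\qquad\sum_cq_c\|m_c\|^2\le d_v^2:=(P_v-1)^2\epsilon_v^2 .$$

Set $u_r=0$ and $u_c=u_{c^+}+m_c$, so that $u_j=[a]_j^t$. Fix $\theta_r>0$ and set $\theta_c=(\theta_{c^+}^2+d_{c^+}^2)^{1/2}$. All children of $v$ have the same value $\theta'\ge\theta_v$, and

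$$\sum_cq_c\frac{\|u_c\|^2}{\theta'}\le\frac{\|u_v\|^2+\theta'^2-\theta_v^2}{\theta'}\le\frac{\|u_v\|^2}{\theta_v}+2(\theta'-\theta_v).$$

Thus the weighted mean of $\|u\|^2/\theta-2\theta$ does not increase from a node to its children. It follows that $\sum_jp_j\|u_j\|^2/\theta_j\le2\sum_jp_j\theta_j$. Apply Cauchy–Schwarz and let $\theta_r\to0$ to obtain

$$\sum_jp_j\|[a]_j^t\|\le\sqrt2\,\mathcal D_\epsilon .$$

**Bounding the noise part.** Write $|Z|_2=(\mathbb EZ^2)^{1/2}$. Martingale differences are orthogonal, so
$$\mathbb E\|[\xi]_j^t\|^2\le\sum_{c\in\mathrm{path}(j)}|S_c(t)|\sigma_c^2.$$
Minkowski's inequality gives $\big|\sum_jp_j\|[\xi]_j^t\|\big|_2\le\mathcal D_\sigma$.

**Obtaining the final result.** Let $X_t=\sum_jp_j\|w_j^t-z^t\|$. Applying (A.1) to $b$ yields

$$|X_t|_2\le\sqrt2\gamma\mathcal D+\gamma L\sum_{s<t}|X_s|_2 .$$

By induction, $|X_t|_2\le\sqrt2\gamma\mathcal D(1+\gamma L)^t$. Put $h_j^t=\nabla F_j(w_j^t)$. Since
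$$\|h_r^t-\nabla f(\bar w^t)\|\le L\sum_jp_j\|w_j^t-\bar w^t\|\le2LX_t,$$
every iteration of every round satisfies

$$\mathbb E\|h_r^t-\nabla f(\bar w^t)\|^2\le8\exp(2\gamma LG)\gamma^2L^2\mathcal D^2 .$$

Finally, $\bar w^{t+1}=\bar w^t-\gamma(h_r^t+\xi_r^t)$. Use smoothness, the identity $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$, and $\gamma L\le1$. As in [1], this gives

$$\mathbb Ef(\bar w^{t+1})\le\mathbb Ef(\bar w^t)-\frac\gamma2\mathbb E\|\nabla f(\bar w^t)\|^2+\frac\gamma2\mathbb E\|h_r^t-\nabla f(\bar w^t)\|^2+\frac{\gamma^2L\sigma_r^2}2 .$$

Summing over $t<T$ proves (3). ∎

### A.2 Proof of Theorem 2

It suffices to give one instance for each term and choose the instance for the largest term.

**The SGD terms.** Give all clients $\lambda x^2/2$ with $\lambda=1/(2\gamma T)$, use no noise, and start at $\sqrt{2\Delta/\lambda}$. For $t<T$, the squared gradient is $2\lambda\Delta(1-\frac1{2T})^{2t}\ge\Delta/(4\gamma T)$.

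Next give all clients $Lx^2/2$, with independent uniform noise $\pm\sigma$, and start at $0$. For $t\ge1/(\gamma L)$, the expected squared gradient is
$$\gamma^2L^2\sigma_r^2\sum_{s<t}(1-\gamma L)^{2s}\ge\gamma L\sigma_r^2/4.$$

**The drift instance.** Let $w$ consist of a scalar $x$ and one orthogonal plane for each internal node. In the plane of $v$, choose unit vectors $\omega_c$ for its children with $\sum_cq_c\omega_c=0$. This is possible because $q_c\le1/2$, so the $q_c$ are the side lengths of a possibly degenerate polygon. Define

$$F(w)=\frac L4\|w\|^2+\frac L{12}x\|w\|,\qquad a_j=\sum_{c\in\mathrm{path}(j)}\epsilon_{c^+}\omega_c,\qquad F_j(w)=F(w)+\langle a_j,w\rangle .$$

The function $x\|w\|$ is $C^1$, and its Hessian has norm at most $3$ away from zero. Hence $F$ is $L$-smooth and $L/4$-strongly convex, with minimizer $0$. Also $a_r=0$ and $a_c-a_{c^+}=\epsilon_{c^+}\omega_c$. So $f=F$ and Assumption 1c holds. Start at $0$, and add independent uniform noise $\pm\sigma$ in the $x$ coordinate.

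**The clients spread out.** Let $Y_t=\mathbb E\sum_jp_j\|w_j^t\|$. Consider any round in shifted time, and let $U_t=\gamma\,\mathbb E\sum_jp_j\|[a+\xi]_j^t\|$. From (A.1) and $\|\nabla F(w)\|\le L\|w\|$,

$$U_t\le Y_t+Y_0+\gamma L\sum_{s<t}Y_s .$$

Given the past at the start of the round, $\bar w^t+\gamma\sum_{s<t}\sum_jp_j\nabla F(w_j^s)$ has mean $\bar w^0$. Jensen's inequality therefore gives $Y_0\le Y_t+\gamma L\sum_{s<t}Y_s$. Let bars denote averages over $0\le t<G$. Since $\gamma LG\le1$, we obtain $\bar U\le4\bar Y$.

By symmetry of the noise,
$$\mathbb E\|[a+\xi]_j^t\|\ge\max\{\|[a]_j^t\|,\ \mathbb E\|[\xi]_j^t\|\}.$$
By (A.2), $[a]_j^t=\sum_c(t\bmod P_{c^+})\epsilon_{c^+}\omega_c$, which is an orthogonal sum. The time average of $t\bmod P_v$ is $(P_v-1)/2$. Convexity of the norm gives $\bar U\ge\gamma\mathcal D_\epsilon/2$.

The variable $[\xi]_j^t$ is a Rademacher sum with variance $V_t=\sum_c|S_c(t)|\sigma_c^2$. Its fourth moment is at most $3V_t^2$, so by Hölder's inequality its mean absolute value is at least $\sqrt{V_t/3}$. Put $V=\sum_c(P_{c^+}-P_c)\sigma_c^2$. Then $V_t\le V$, and the time average of $V_t$ is $V/2$. Thus the time average of $\sqrt{V_t}$ is at least $\sqrt V/2$, and $\bar U\ge\gamma\mathcal D_\sigma/(2\sqrt3)$.

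Together these bounds give $\bar U\ge\gamma\mathcal D/6$. Hence $\bar Y\ge\gamma\mathcal D/24$ in every round.

**The spread moves the average.** Return to unshifted time, and let $\mu_t=-\mathbb E\bar x^t$. Since $\partial_xF(w)\ge Lx/2+L\|w\|/12$,

$$\mu_{t+1}\ge(1-\gamma L/2)\mu_t+\gamma LY_t/12,\qquad\mu_0=0 .$$

Let $W=\lceil3/(\gamma L)\rceil$ and $t\ge W$. In the unrolled recursion, the last $W$ steps have weight at least $(1-\gamma L/2)^{3/(\gamma L)}\ge1/8$. Complete rounds cover at least $W-2G\ge1/(\gamma L)$ of these steps. Hence $\mu_t\ge\gamma\mathcal D/2304$.

Strong convexity gives $\mathbb E\|\nabla f(\bar w^t)\|^2\ge L^2\mu_t^2/16$. Since $T\ge2W$, this bound holds for at least half of the iterations. ∎

## B Proofs for the Level-Dependent Curvature Case

### B.1 Inexact gradients

Call $h$ a *$(\nu,e)$-gradient* of $\phi$ at $x$ if

$$\phi(x+z)\ge\phi(x)+\langle h,z\rangle-\tfrac\nu2\|z\|^2-e\quad\text{for all }z .$$

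Necessarily $e\ge0$.

**Lemma 1.** *Let $\phi$ be $L$-smooth, and let $h$ be a $(\nu,e)$-gradient at $x$. Let $y$ be arbitrary and put $d=x-y$.*

*(i) $\|h-\nabla\phi(x)\|^2\le2(L+\nu)e$.*

*(ii) $h+\nu d$ is a $(\nu,a)$-gradient at $y$, where $a=\phi(y)-\phi(x)+\langle h,d\rangle+\frac\nu2\|d\|^2+e$.*

*(iii) If $\phi$ is $\rho'$-weakly convex with $0<\rho'\le\nu$, then $h$ is a $(2\rho',e\nu/\rho')$-gradient at $x$.*

*(iv) If $\phi$ is $\nu$-weakly convex and $u=h-\nabla\phi(y)$, then*
$$\langle u,d\rangle\ge\frac{\|u\|^2}{4(L+\nu)}-\frac{3\nu}2\|d\|^2-e .$$

*Proof.* For (i), smoothness gives $\langle h-\nabla\phi(x),z\rangle-\frac{L+\nu}2\|z\|^2\le e$, and we maximize over $z$. For (ii), replace $z$ by $z-d$ in the definition.

For (iii), the function $\chi(z)=\phi(x+z)-\phi(x)-\langle h,z\rangle+\frac{\rho'}2\|z\|^2$ is convex and vanishes at $0$. With $\theta=\rho'/\nu$, we get $\chi(z)\ge\chi(\theta z)/\theta\ge-\frac{\rho'}2\|z\|^2-e/\theta$.

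For (iv), weak convexity gives $a\le\langle u,d\rangle+\nu\|d\|^2+e$. Parts (i) and (ii) give
$$a\ge\frac{\|u+\nu d\|^2}{2(L+\nu)}\ge\frac{\|u\|^2}{4(L+\nu)}-\frac\nu2\|d\|^2.\qquad∎$$

### B.2 Passing inexact gradients up the tree

Recall that $h_j^t=\nabla F_j(w_j^t)$, and put $\Psi=6\cdot16^M\Phi$.

**Lemma 2.** *Run HF-SGD from a common point with an admissible $\gamma$. Then $h_r^t$ is a $(2\rho,e^t)$-gradient of $f$ at $\bar w^t$, and for every $T\ge1$,*

$$\rho\Big(\frac1T\sum_{t<T}\mathbb Ee^t+\gamma\sigma_r^2\Big)\le\Psi .$$

*Proof.* We show by induction from the leaves that $h_v^t$ is a $(2\rho_v,e_v^t)$-gradient of $f_v$ at $w_v^t$ for each internal $v$. We also show that $E_v=\frac1T\sum_{t<T}\mathbb Ee_v^t$ satisfies

$$\rho_vE_v\le45\rho_v\Gamma_v+16\sum_{c\text{ internal},\ c^+=v}q_c\rho_cE_c.\tag{B.1}$$

Fix $v$, put $\nu=2\rho_v$ and $P=P_v$, and suppress $t$. Admissibility gives $\gamma(L+\nu)\le1/8$ and $\gamma\nu P\le1/12$.

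For each child $c$, the vector $h_c$ is a $(\nu,e_c')$-gradient of $f_c$ at $w_c$. Here $e_c'=0$ for a client, and otherwise $e_c'=2\rho_ce_c/\rho_v$ by Lemma 1(iii). Write

$$e'=\sum_cq_ce_c',\qquad u_c=w_c-w_v,\qquad S=\sum_cq_c\|u_c\|^2 .$$

By Lemma 1(ii), $h_c+\nu u_c$ is a $(\nu,a_c)$-gradient of $f_c$ at $w_v$, where

$$a_c=f_c(w_v)-f_c(w_c)+\langle h_c,u_c\rangle+\tfrac\nu2\|u_c\|^2+e_c' .$$

Since $\sum_cq_cu_c=0$, averaging shows that $h_v$ is a $(\nu,e_v)$-gradient of $f_v$ at $w_v$, with $e_v=\sum_cq_ca_c$.

Weak convexity of the $f_c$ and Assumption 1c give

$$\sum_cq_c\langle h_c,u_c\rangle\ge e_v-e'-\nu S-\epsilon_v\sqrt S .$$

Lemma 1(i), applied at $w_v$, gives

$$\sum_cq_c\|h_c-h_v\|^2\le\sum_cq_c\|h_c-\nabla f_v(w_v)\|^2\le6(L+\nu)e_v+3\nu^2S+3\epsilon_v^2 .$$

Let $S^+$ be the value of $S$ after one step, before any averaging at or above $v$. Averaging below $v$ preserves each $w_c$, so $u_c$ changes by $-\gamma(h_c-h_v+\xi_c-\xi_v)$. By independence, the noise adds at most $\gamma^2s_v^2$ to $\mathbb ES^+$.

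Expand the square and use the two preceding displays. With $2\gamma\epsilon_v\sqrt S\le S/(2P)+2P\gamma^2\epsilon_v^2$ and $2\gamma\nu+3\gamma^2\nu^2\le1/(2P)$, we obtain

$$\mathbb ES^++\gamma\mathbb Ee_v\le(1+1/P)\mathbb ES+\gamma^2(s_v^2+5P\epsilon_v^2)+2\gamma\mathbb Ee' .$$

Consider the first $P'\le P$ steps of a period of $v$, at whose start $S=0$. With sums taken over these steps, let
$$W=P'\gamma(s_v^2+5P\epsilon_v^2)+2\sum\mathbb Ee'.$$
Since $(1+1/P)^P\le3$, unrolling gives $\mathbb ES\le3\gamma W$ at each step, and $\sum\mathbb Ee_v\le3W$.

A second bound on $e_v$ follows from smoothness, Young's inequality and Lemma 1(i):

$$a_c\le\langle h_c-\nabla f_c(w_c),u_c\rangle+\tfrac{L+\nu}2\|u_c\|^2+e_c'\le2e_c'+3L\|u_c\|^2 .$$

Combining the two bounds,

$$\sum\mathbb Ee_v\le2\sum\mathbb Ee'+3\min\{1,3\gamma LP\}W\le8\sum\mathbb Ee'+45P'\Gamma_v .$$

Summing over periods proves (B.1). Iterating (B.1) gives $\rho_rE_r\le45\cdot16^{M-1}\sum_vp_v\rho_v\Gamma_v$. A last use of Lemma 1(iii), with $e^t=2\rho_re_r^t/\rho$, completes the proof. ∎

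### B.3 A smoothing estimate

**Lemma 3.** *Let $y^{t+1}=y^t-\gamma\nabla f(y^t)$ with $\gamma\le1/L$. Let $H\ge2$, $\lambda=\gamma H$ and $a=\rho\lambda\le1/4$. Then for every $z$,*

$$\|\nabla f(y^H)\|^2\le\exp(6a+2/H)\big(\|\nabla f(z)\|^2+\|y^0-z\|^2/\lambda^2\big).$$

*Proof.* Put $g_t=\nabla f(y^t)$ and $\kappa=1+\gamma\rho$. The function $f+\frac\rho2\|\cdot\|^2$ is convex and $(1/\gamma+\rho)$-smooth. Co-coercivity of its gradient gives $\|g_{t+1}\|^2\le\kappa\langle g_t,g_{t+1}\rangle$. In particular, $\|g_{t+1}\|\le\kappa\|g_t\|$.

Let $\delta_t=f(y^t)-f(y^{t+1})$. Smoothness gives $\delta_t\ge\frac\gamma2\|g_t\|^2$. Weak convexity gives $\delta_t\ge\gamma\langle g_t,g_{t+1}\rangle-\frac{\rho\gamma^2}2\|g_t\|^2$. Therefore, for $t<H$,

$$\delta_t\ge\gamma\kappa^{-2}\|g_{t+1}\|^2\ge\gamma\exp(-2a)\|g_H\|^2 .$$

Let $R_t=\|y^t-z\|^2$. Weak convexity and $\gamma^2\|g_t\|^2\le2\gamma\delta_t$ give $R_{t+1}\le\kappa R_t-2\gamma(f(y^{t+1})-f(z))$. Hence

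$$\kappa^{-H}R_H+2\gamma\sum_{t=1}^H\kappa^{-t}\big(f(y^t)-f(z)\big)\le R_0 .$$

Moreover,
$$f(y^t)-f(z)\ge(H-t)\gamma\exp(-2a)\|g_H\|^2-\|\nabla f(z)\|\sqrt{R_H}-\tfrac\rho2R_H.$$
Using $1-a\le\exp(-a)\le\kappa^{-t}\le1$, we get

$$(1-2a)R_H-2\lambda\|\nabla f(z)\|\sqrt{R_H}+\exp(-3a)(1-1/H)\lambda^2\|g_H\|^2\le R_0 .$$

The first two terms sum to at least $-\lambda^2\|\nabla f(z)\|^2/(1-2a)$. The claim follows from $(1-2a)^{-1}\le\exp(3a)$ and $(1-1/H)^{-1}\le\exp(2/H)$. ∎

### B.4 Proof of Theorem 3

**The constant phase.** Put $\beta=6\rho$ and $\mathcal M(x)=\min_z\{f(z)+\frac\beta2\|z-x\|^2\}$. The minimizer $z(x)$ satisfies $\nabla f(z(x))=\beta d$, where $d=x-z(x)$.

At $x=\bar w^t$, write $h_r^t=u+\beta d$. Apply Lemma 1(iv) with $\nu=2\rho$. Since $\gamma\beta\le1/4$ and $\gamma(L+\nu)\le1/8$,

$$-\langle h_r^t,d\rangle+\tfrac\gamma2\|h_r^t\|^2\le-\langle u,d\rangle-\beta\|d\|^2+\gamma\|u\|^2+\gamma\beta^2\|d\|^2\le-\tfrac\beta4\|d\|^2+e^t .$$

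Using $z(\bar w^t)$ as a candidate in the definition of $\mathcal M(\bar w^{t+1})$ yields

$$\mathbb E\mathcal M(\bar w^{t+1})\le\mathbb E\mathcal M(\bar w^t)-\tfrac\gamma4\mathbb E\|\nabla f(z(\bar w^t))\|^2+\beta\gamma\mathbb Ee^t+\tfrac12\beta\gamma^2\sigma_r^2 .$$

Set $x_0=\bar w^\tau$ and $z_0=z(x_0)$. For $k\ge1$, let $x_k$ be the global model after stage $k$. Let $z_k$ be the result of $H$ exact gradient steps on $f$ from $x_{k-1}$ at rate $\gamma_k$. Define
$$A_k=\mathbb E\|\nabla f(z_k)\|^2,\qquad B_k=\mathbb E\|x_k-z_k\|^2.$$
Since $\inf f\le\mathcal M\le f$, telescoping and Lemma 2 give

$$A_0\le\frac{4\Delta}{\gamma T}+24\Psi,\qquad B_0=\frac{A_0}{36\rho^2}.$$

In all cases, $\mathbb E\|\nabla f(\hat w)\|^2\le2A_K+2L^2B_K$. If $K=0$, then $\rho=L$ and the proof is complete.

**The decay phase.** Suppose $K\ge1$, and let $\lambda_k=\gamma_kH$. Admissibility gives $H\ge2K$ and $1/24\le2^k\rho\lambda_k\le1/12$.

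In stage $k$, use the enlarged constants $\rho^{(k)}=\min\{2^k\rho,L\}$ and $\min\{2^k\rho_v,L\}$. With these constants, $\gamma_k$ is admissible, and the bound of Lemma 2 is at most $\Psi/K$. Also $\rho^{(k)}\ge2^{k-1}\rho$, so $1/\rho^{(k)}\le48\lambda_k$.

Let $d_t$ be the difference between the average model and the exact gradient iterate within this stage, so $d_0=0$. Lemma 1(iv) gives

$$\mathbb E\|d_{t+1}\|^2\le(1+6\gamma_k\rho^{(k)})\mathbb E\|d_t\|^2+2\gamma_k\mathbb Ee^t+\gamma_k^2\sigma_r^2 .$$

Since $6\rho^{(k)}\lambda_k\le1/2$, unrolling and Lemma 2 give

$$B_k\le\frac{4\lambda_k\Psi}{K\rho^{(k)}}\le\frac{192\lambda_k^2\Psi}K .$$

Lemma 3 with $z=z_{k-1}$ gives

$$A_k\le\exp(6\rho\lambda_k+2/H)\big(A_{k-1}+B_{k-1}/\lambda_k^2\big).$$

The exponents sum to at most $3/2$. We have $B_0/\lambda_1^2\le64A_0$, and $B_{k-1}/\lambda_k^2\le768\Psi/K$ for $k\ge2$. Thus
$$A_K\le\exp(3/2)(65A_0+768\Psi).$$
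Finally, $L\lambda_K\le1/12$ gives $L^2B_K\le2\Psi$. ∎

## C Proof of Theorem 4

**The instance.** Put

$$b=2\eta,\qquad\mu=\frac12\min\Big\{L,\frac{\rho_k\epsilon_k^2}{(104\eta)^2}\Big\},\qquad a=13b\sqrt{\frac{2\mu}{\rho_k}},$$

$$B=\frac{4a}\mu,\qquad A=\frac{aB}{18b}=\frac{676b}{9\rho_k},\qquad X=\frac\Delta{2b}.$$

The hypotheses give $\rho_k/2\le\mu\le L/2$, $13b\le a\le\epsilon_k/4$, and $X\ge2\pi A$.

Let $U(0)=0$ and $U'(x)=-\min\{b,\max\{0,b-\mu(x-X)\}\}$. Define

$$Q(x,y)=aB\big(2+\cos(x/A)\big)\tanh(y/B),\qquad F_\pm(x,y)=U(x)+\tfrac\mu2y^2\mp Q(x,y).$$

At each node of depth $k$, assign $F_+$ to all clients below half of its children and $F_-$ to the rest. Start at $(0,0)$.

Every node of depth at most $k$ has the convex objective $f=U+\mu y^2/2$. Its initial gap is $bX+b^2/(2\mu)\le\Delta$, and $\|\nabla f\|\ge2\eta$ wherever $x\le X$.

Divergence occurs only at depth $k$, where $\|\nabla Q\|^2\le(18b)^2+9a^2\le\epsilon_k^2$. Furthermore,

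$$|Q_{xx}|\le\frac{aB}{A^2}\le\frac{\rho_k}4,\qquad|Q_{yy}|\le\frac{3\mu}4,\qquad|Q_{xy}|\le\frac aA\le\frac{\sqrt{\rho_k\mu}}4 .$$

Hence $\pm\nabla^2Q\preceq\mathrm{diag}(\rho_k/2,\mu)$. Since $U$ is convex and $\mu$-smooth, $F_\pm$ are $L$-smooth and $\rho_k$-weakly convex. Both assumptions hold.

**The dynamics.** By symmetry, the two types of clients are always at $(x,y)$ and $(x,-y)$. Aggregation at depth at most $k$ resets $y$ to zero, and deeper aggregation has no effect. A gradient step satisfies

$$x^+=x+\gamma_t\big(-U'(x)-18b\sin(x/A)\tanh(y/B)\big),$$

$$y^+\ge y+\gamma_t\big(-\mu y+a\,\mathrm{sech}^2(y/B)\big).$$

The last right-hand side has derivative at least $1-5\gamma_t\mu/4>0$ in $y$. On $[0,B/8]$ it is at least $y+\gamma_ta/4$. Let $\theta$ be the sum of the learning rates since the last reset. By induction, $y\ge\min\{B/8,a\theta/4\}$. In particular, $y\ge0$ always, and $y\ge B/8$ once $\theta\ge2/\mu$.

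**Counting resets.** Call a maximal interval on which $\sin(x/A)\ge1/2$ a *barrier*. A step starting in a barrier increases $x$ by at most $\gamma_tb$. Once $\theta\ge2/\mu$, such a step cannot increase $x$ at all, because $\tanh(1/8)>1/9$. Between consecutive resets, the total forward movement from steps starting in barriers is therefore at most $b(2/\mu+1/L)\le3b/\mu$.

Each barrier has length $2\pi A/3>2A$, and no step advances by more than $19b/L\le A$. Crossing a barrier thus needs forward movement of at least $A$ from steps starting inside it. The interval $[0,X]$ contains at least $X/(4\pi A)$ barriers. So if $x$ exceeds $X$ after $R$ resets, then

$$(R+1)\frac{3b}\mu\ge\frac X{4\pi},\qquad\text{that is,}\qquad R+1\ge\frac{\mu\Delta}{96\pi\eta^2}.$$

Since $\mu\Delta/\eta^2\ge2000$, this implies $R\ge\mu\Delta/(400\eta^2)$, which is the number in the theorem. With fewer resets, all iterates lie in the half-plane $x\le X$, where $\|\nabla f\|\ge2\eta$. ∎
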